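# A SHORT PROOF OF A CORRECTED GENERALIZATION BOUND FOR LOCAL AND UNBALANCED OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits Theorem 1 of *Local and Unbalanced Optimal Transport for Feature Learning with Probabilistic Guarantees* (LUOT), a Rademacher bound for a model that moves each encoded point to $k$ neighbors. The theorem is false as printed, so it cannot be proved at that strength. Its confidence term has a spurious factor $1/n$, and its leading coefficient $4\sqrt2$ is too small for every $k\ge2$. Under the sampling assumptions used in the original proof, we establish the bound with the coefficient $2\sqrt2(k+1)$ and show that this coefficient is optimal. The same argument gives a bound independent of $k$ for the usual priors when the regularization is positive. The proof takes about a page and quotes only McDiarmid's inequality. Its main idea is to represent a point and its neighbors by one of them, chosen at random.

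## 1 INTRODUCTION

Feature learning fits an encoder to finitely many samples, and a generalization bound compares the resulting loss with its expectation. In LUOT, the loss adds an autoencoder's reconstruction error to a local transport cost regularized by the Kullback-Leibler (KL) divergence. The main theorem controls the deviation of this loss by the Rademacher complexities of the encoder and the autoencoder.

The original proof solves the transport problem in closed form, symmetrizes, linearizes by Jensen's inequality, and quotes a vector-contraction theorem. The linearization, step (2) of its equation (29), is invalid: the terms it bounds are multiplied by random signs, and a negative sign reverses the inequality. We show that the conclusion fails as well, and we replace this sequence of steps by a single comparison. Our contributions are the following.

- We give a short proof of the corrected bound, for deviations in either direction. It needs no closed-form solution, no ghost sample and no separate symmetrization step, and it quotes no lemma of LUOT.
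- We recover the printed coefficient $4\sqrt2$ when $k=1$, and for every $k$ when the transport weights are fixed.
- We give counterexamples showing that both corrections are necessary and that $2\sqrt2(k+1)$ cannot be lowered.

## 2 RELATED WORK

Combining a Rademacher estimate with bounded differences is standard (Bartlett & Mendelson, 2002). Lipschitz losses are usually removed by contraction (Ledoux & Talagrand, 1991). Meir & Zhang (2003) proved scalar contraction by changing one summand at a time, and Maurer (2016) extended their method to vectors.

Maurer's paper is the closest to ours. Lemma 2 below adapts its argument, and our comparison of two minima follows its treatment of $k$-means. We make two changes: symmetrization is absorbed into the replacement step, and the Lipschitz condition is required only on average over a random point. Sampling one term of a weighted sum is an old device, as in Maurey's method (Pisier, 1981). Without it, Maurer's inequality applied to the $k$ encoded differences gives the larger coefficient $4\sqrt2k$.

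The factor $\sqrt2$ comes from the inequality of Szarek (1976). We reproduce its elementary proof by Tang & Tkocz (2026, Sections 5.1–5.2), which rests on an identity of Barański et al. (2025).

Losses on $k$ auxiliary points also occur in contrastive learning (Arora et al., 2019). Lei et al. (2023) reduce the dependence on $k$ through covering numbers and worst-case complexities. Whiteley (2026) retains an average over the $k$ points in a continuity estimate and applies Dudley's integral. Our bounds concern the expected complexity of the encoder on $n$ points. Our main counterexample uses hubs, meaning points unusually close to many others (Radovanović et al., 2010).

## 3 THE GENERALIZATION BOUND

### 3.1 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm. A Rademacher vector has independent uniform $\pm1$ coordinates. The vectors $\sigma_i=(\sigma_{it})_t$ are Rademacher vectors, independent of each other and of everything else. Suprema are assumed measurable.

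We use the inequality of McDiarmid (1989) in the following form. If a function $\Psi$ of $n$ independent variables changes by at most $c$ when one variable changes, then with probability at least $1-\tau$,
$$\Psi\le E\Psi+c\sqrt{n\log(1/\tau)/2}.$$

### 3.2 PROBLEM FORMULATION

Let $f_\theta:\mathbb R^m\to\mathbb R^d$ be an encoder and $\bar f_{\bar\theta}$ a decoder. Put $\omega=(\theta,\bar\theta)$ and $g_\omega=\bar f_{\bar\theta}\circ f_\theta$. The points $x_1,\dots,x_n$ are i.i.d. with law $\mu$. The *block* $Z_i$ consists of $x_i$, its neighbors $y_{1|i},\dots,y_{k|i}$, and a prior probability vector $q_{\cdot|i}$. For $r\ge1$ and $\lambda_1,\lambda_3\ge0$, define

$$T_\theta(Z_i)=\min_p\Big\{\sum_{j=1}^kp_j\,\rho\big(f_\theta(x_i),f_\theta(y_{j|i})\big)^r+\lambda_1\mathrm{KL}(p\|q_{\cdot|i})\Big\},\tag{1}$$

where $p$ ranges over probability vectors. The empirical and expected losses are

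$$\hat L_S(\omega)=\frac1n\sum_{i=1}^n\Big(T_\theta(Z_i)+\lambda_3\|x_i-g_\omega(x_i)\|\Big),\qquad L(\omega)=E\hat L_S(\omega).\tag{2}$$

We work under five assumptions.

- **A0.** The distance is $\rho(a,b)=\varphi(a-b)$, where $\varphi$ is $\ell$-Lipschitz.
- **A1.** All data points have norm at most $M$.
- **A2.** All encoder and decoder outputs have norm at most $M$.
- **A3.** In (1), $p_j=0$ whenever $q_{j|i}=0$.
- **A4.** The blocks are independent, and each $y_{j|i}$ has law $\mu$.

LUOT lists A0–A3 and uses A4 inside its proof. Its equation (23) lets one observation affect only one summand, and after its equation (30) each neighbor is assumed to be an independent copy of $x_i$. We allow arbitrary dependence within a block. Section 4 shows that neither half of A4 can simply be dropped.

Set $D=(2M\ell)^r$, $M_1=r(2M\ell)^{r-1}\ell$, and

$$R_1=\frac1nE\sup_\theta\sum_{t=1}^d\Big|\sum_{i=1}^n\sigma_{it}f_\theta(x_i)_t\Big|,\qquad R_2=\frac{\lambda_3}nE\sup_\omega\sum_{t=1}^m\Big|\sum_{i=1}^n\sigma_{it}g_\omega(x_i)_t\Big|.$$

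The printed claim is that, with probability at least $1-\tau$, every $\omega$ satisfies

$$\hat L_S(\omega)\le L(\omega)+4\sqrt2M_1R_1+2\sqrt2R_2+\frac{2(2M)^r+4\lambda_3M}{n}\sqrt{\frac{\log(1/\tau)}{2n}}.\tag{3}$$

### 3.3 THEORETICAL ANALYSIS

Call $\kappa$ *admissible* if there are constants $w_{j|i}\ge0$, with $\sum_{j=1}^kw_{j|i}=\kappa$ for each $i$, such that (1) always has a minimizer with $p_j\le w_{j|i}$ for all $j$. Taking $w_{j|i}=1$ shows that **$\kappa=k$ is always admissible**.

**Theorem 1.** *Assume A0–A4, let $\kappa$ be admissible, and put $\chi=D+2\lambda_3M$. For $0<\tau<1$, with probability at least $1-\tau$, every $\omega$ satisfies*

$$\hat L_S(\omega)\le L(\omega)+2\sqrt2(1+\kappa)M_1R_1+2\sqrt2R_2+\chi\sqrt{\frac{\log(1/\tau)}{2n}}.\tag{4}$$

*The same statement holds with $\hat L_S$ and $L$ exchanged.*

Appendix A.1 contains the proof. The following values of $\kappa$ are admissible.

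| Setting | $\kappa$ | Coefficient of $M_1R_1$ |
|---|---|---|
| General | $k$ | $2\sqrt2(k+1)$ |
| $k=1$ | $1$ | $4\sqrt2$ |
| Nonrandom priors, $p=q$ (that is, $\lambda_1=\infty$) | $1$ | $4\sqrt2$ |
| Nonrandom priors, $\lambda_1>0$ | $e^{D/\lambda_1}$ | $2\sqrt2(1+e^{D/\lambda_1})$ |

For the last row, denote the costs in (1) by $c_j\in[0,D]$ and let $p^*_j\propto q_{j|i}e^{-c_j/\lambda_1}$. The objective equals $\lambda_1\mathrm{KL}(p\|p^*)$ plus a constant, so $p^*$ is the minimizer, and $p_j^*\le e^{D/\lambda_1}q_{j|i}$.

LUOT also uses the Student priors $q_{j|i}\propto(1+\rho(x_i,y_{j|i})^r)^{-1}$. These are at most $(1+D)/k$ when the input distance satisfies A0. Hence $\kappa=(1+D)e^{D/\lambda_1}$ is admissible for them, again independently of $k$.

One remark in LUOT suggests that the neighbors are not averaged in the expected loss. That reading replaces $L$ by $L^Y=E[\hat L_S\mid\text{all }y_{j|i}]$. Theorem 1 then holds with $2\chi$ in place of $\chi$, as shown at the end of Appendix A.1.

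## 4 COUNTEREXAMPLES

**Theorem 2.** *Fix $k\ge1$ and a finite $\lambda_1\ge0$, and take uniform or Student priors. The instances below satisfy A0–A4, do not depend on $n$, and have all points $x_i,y_{j|i}$ independent.*

*(a) There is an instance with $R_1=R_2=0$ in which, for each fixed $\tau$, inequality (3) fails with probability tending to $1/2$.*

*(b) For $0\le C<2\sqrt2(k+1)$, there are an instance with $R_2=0$ and a number $\gamma>0$ such that*

$$P\Big(\sup_\omega\big(\hat L_S(\omega)-L(\omega)\big)\ge CM_1R_1+\gamma\Big)\to1\qquad(n\to\infty).$$

*(c) For the squared Euclidean cost, the conclusion of (b) holds when $0\le C<(k+1)/\sqrt2$. It holds with $L^Y$ in place of $L$ when $0\le C<k/8$.*

Appendix A.2 contains the proof. Part (a) concerns what is probably a misprint. Part (b) shows that no vanishing confidence term can rescue the coefficient $4\sqrt2$ for $k\ge2$. By (c), the failure also occurs for the cost used in the experiments of LUOT once $k\ge8$.

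To see the role of A4, take $k=r=1$, $\lambda_3=0$ and $\rho(a,b)=|a-b|$.

- *Unequal laws.* Let $x_i=0$, let the neighbors be i.i.d. uniform on $[0,1]$, and allow all continuous $f:[0,1]\to[0,1]$ with $f(0)=0$. Then $R_1=0$, but $\sup(\hat L_S-L)=1$ almost surely.
- *Dependent blocks.* Let $\mu$ be uniform on $[0,1]$, let $f(x)=x$ be the only encoder, and give all points the same independent neighbor $Y\sim\mu$. Then $R_1\to0$, but $\hat L_S-L\to Y^2-Y+1/6$.

## 5 CONCLUSIONS AND FURTHER WORK

One replacement step and one random point per block prove the generalization bound of LUOT, with the smallest leading coefficient that depends on $k$ alone. We do not claim that the alternative factor $e^{D/\lambda_1}$ is optimal, and we have not treated the separate clustering bound of LUOT. Neighbors selected from the training sample itself generally violate A4. Neither the original argument nor ours covers that case, which deserves further study.

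## REFERENCES

S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis and N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.

A. Barański, D. Murawski, P. Nayar and K. Oleszkiewicz. On the optimal $L_p$–$L_4$ Khintchine inequality. arXiv:2503.11869, 2025.

P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3, 2002.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Y. Lei, T. Yang, Y. Ying and D.-X. Zhou. Generalization analysis for contrastive representation learning. arXiv:2302.12383, 2023.

LUOT. *Local and unbalanced optimal transport for feature learning with probabilistic guarantees*. Manuscript, authors not listed.

A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

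R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4, 2003.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

M. Radovanović, A. Nanopoulos and M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR* 11, 2010.

S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica* 58, 1976.

C. Tang and T. Tkocz. Szarek and Ball made simple. arXiv:2610.28384, 2026.

N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.

# A APPENDIX

## A.1 THE PROOF OF THEOREM 1

**Lemma 1** (Szarek, 1976). *For a Rademacher vector $\sigma$ and any vector $v$, we have $\|v\|\le\sqrt2\,E|\langle\sigma,v\rangle|$.*

*Proof* (Tang & Tkocz, 2026). We may assume $\|v\|=1$ and $v_t\ge0$. Put $X=\langle\sigma,v\rangle$ and $b=X-\sigma_tv_t$. The trapezoid rule overestimates the integral of a convex function, so
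$$E_{\sigma_t}\big[\sigma_tv_tX|X|\big]=v_t\int_{b-v_t}^{b+v_t}|u|\,du\le2v_t^2\,E_{\sigma_t}|X|.$$
Taking expectations and summing over $t$ gives $E|X|^3\le2E|X|$. By Cauchy–Schwarz, $1=(EX^2)^2\le E|X|\,E|X|^3\le2(E|X|)^2$. ∎

**Lemma 2.** *Let $(Z_i,\xi_i)$, $i=1,\dots,n$, be independent pairs. Let the real functions $h_\omega$ and the vector functions $u_\omega$ be uniformly bounded. Suppose that, for all $i,\omega,\omega'$ and all values of $Z_i$,*
$$|h_\omega(Z_i)-h_{\omega'}(Z_i)|\le E\big[\|u_\omega(\xi_i)-u_{\omega'}(\xi_i)\|\,\big|\,Z_i\big].\tag{5}$$
*Then*
$$E\sup_\omega\sum_i\big(h_\omega(Z_i)-Eh_\omega(Z_i)\big)\le2\sqrt2\,E\sup_\omega\sum_i\langle\sigma_i,u_\omega(\xi_i)\rangle.$$

*Proof.* We replace the summands on the left by those on the right, one at a time. At step $i$, condition on all variables with other indices, and write the sum of the other summands as $2A_\omega$. Abbreviate $h_\omega=h_\omega(Z_i)$ and $U_\omega=\sqrt2\langle\sigma_i,u_\omega(\xi_i)\rangle$. Then

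$$\begin{aligned}
E\sup_\omega[2A_\omega+h_\omega-Eh_\omega]
&\overset{(a)}\le E\sup_\omega[A_\omega+h_\omega]+E\sup_\omega[A_\omega-h_\omega]\\
&=E\sup_{\omega,\omega'}[A_\omega+A_{\omega'}+h_\omega-h_{\omega'}]\\
&\overset{(b)}\le E\sup_{\omega,\omega'}\big[A_\omega+A_{\omega'}+|U_\omega-U_{\omega'}|\big]\\
&\overset{(c)}=E\sup_\omega[A_\omega+U_\omega]+E\sup_\omega[A_\omega-U_\omega]\\
&\overset{(d)}=E\sup_\omega[2A_\omega+2U_\omega].
\end{aligned}$$

Step (a) splits the supremum and uses $\sup E\le E\sup$. For (b), condition (5) and Lemma 1 give $h_\omega-h_{\omega'}\le E[\,|U_\omega-U_{\omega'}|\mid Z_i]$, and we use $\sup E\le E\sup$ again. In (c), the absolute value can be dropped because $\omega$ and $\omega'$ can be exchanged. Step (d) holds because $-\sigma_i$ has the same law as $\sigma_i$. Thus no replacement decreases the expected supremum. ∎

*Proof of Theorem 1.* Put $y_{0|i}=x_i$ and $w_{0|i}=1$. Independently of the data and of each other, draw indices $J_i\in\{0,\dots,k\}$ with $P(J_i=j)=w_{j|i}/(1+\kappa)$. Let $\xi_i=y_{J_i|i}$. By A4, the points $\xi_1,\dots,\xi_n$ are i.i.d. with law $\mu$.

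Since $\rho$ is a distance, $\varphi\ge0$ and $\varphi(0)=0$. On the ball of radius $2M$ we therefore have $\varphi\le2M\ell$, so $\varphi^r$ is $M_1$-Lipschitz there and takes values in $[0,D]$. Write $\Delta(x)=\|f_\theta(x)-f_{\theta'}(x)\|$. Take a minimizer $p$ of (1) for $\theta'$ with $p_j\le w_{j|i}$, and use it as a candidate for $\theta$. The KL terms cancel, leaving

$$T_\theta(Z_i)-T_{\theta'}(Z_i)\le M_1\sum_{j=1}^kp_j\big(\Delta(x_i)+\Delta(y_{j|i})\big)\le M_1\sum_{j=0}^kw_{j|i}\Delta(y_{j|i})=(1+\kappa)M_1E[\Delta(\xi_i)\mid Z_i].$$

By symmetry in $\theta$ and $\theta'$, the transport term satisfies (5) with $u_\omega=(1+\kappa)M_1f_\theta$. By the triangle inequality, the reconstruction term satisfies (5) with $u_\omega=\lambda_3g_\omega$ and $x_i$ in place of $\xi_i$.

Let $\Psi=\sup_\omega(\hat L_S-L)$. Applying Lemma 2 to each of the two terms, and bounding each coordinate sum by its absolute value, gives
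$$E\Psi\le2\sqrt2(1+\kappa)M_1R_1+2\sqrt2R_2.$$

The objective in (1) is nonnegative, and it is at most $D$ at $p=q_{\cdot|i}$. Each summand in (2) therefore lies in $[0,\chi]$, so changing one block changes $\Psi$ by at most $\chi/n$. McDiarmid's inequality gives (4). The reverse bound follows in the same way, since (5) is unchanged when $h$ is replaced by $-h$. ∎

For $L^Y$, replace $Eh_\omega(Z_i)$ in Lemma 2 by $E[h_\omega(Z_i)\mid y_{1|i},\dots,y_{k|i}]$. Step (a) remains valid, and the other steps are unaffected. Changing one block now changes $\Psi$ by at most $2\chi/n$.

## A.2 THE PROOF OF THEOREM 2

**Part (a).** Let the only encoder and decoder be zero, let $M=\ell=\lambda_3=1$, and let $\mu$ be uniform on $\{0,1\}$. Then $R_1=R_2=0$ and $\hat L_S-L=\frac1n\sum_ix_i-\frac12$. Inequality (3) bounds this quantity by a constant times $n^{-3/2}$. By the central limit theorem, it fails with probability tending to $1/2$.

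**Part (b).** We build a rare set of hubs. A hub affects the loss from any of the $k+1$ positions in a block, whereas $R_1$ involves only the position $x_i$.

*The instance.* Fix $0<\varepsilon<1$, an even integer $N>k^2$, and a large $s\ge1$. Take disjoint closed intervals $I_0,\dots,I_N\subset[0,1]$ of positive length. Let $\mu$ give mass $\varepsilon$ to $I_0$ and $(1-\varepsilon)/N$ to each other interval, uniformly within each.

On $\mathbb R^2\times\mathbb R^N$ use the norm $\varphi(z,z')=\max(\|z\|,\|z'\|)$. Take $r=\ell=M_1=1$, $M=\sqrt2s$, $\lambda_3=0$ and the zero decoder. Let $v=(1,1)/\sqrt2$, and let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. The encoders are all continuous piecewise linear maps bounded by $M$ such that

$$f(x)=(0,se_c)\ \text{ on }I_c\ (c\ge1),\qquad f(x)=(s\,a(x)v,0)\ \text{ on }I_0,\quad 1\le a(x)\le\sqrt2.$$

Let $f^-$ and $f^+$ be encoders with $a\equiv1$ and $a\equiv\sqrt2$, and put $\delta=(\sqrt2-1)s$. With the input distance $|x-y|$, both kinds of prior are at least $1/(2k)$. Putting all mass on a cheapest neighbor shows that the costs $c_j$ in (1) satisfy

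$$\min_jc_j\le T\le\min_jc_j+\beta,\qquad\beta=\lambda_1\log(2k).\tag{6}$$

*The deviation.* Passing from $f^-$ to $f^+$ raises the cost between $I_0$ and any other interval from $s$ to $\sqrt2s$, and changes no other cost. Hence $T_{f^+}\ge T_{f^-}$.

Call a block *good* if its $k+1$ points lie in distinct intervals, one of which is $I_0$. This has probability
$$\pi\ge(k+1)\varepsilon(1-\varepsilon)^k(1-k^2/N).$$
In a good block, all costs under $f^+$ equal $\sqrt2s$, and some cost under $f^-$ equals $s$. By (6), $L(f^+)-L(f^-)\ge\pi(\delta-\beta)$.

Given the sample, choose $a=\sqrt2$ at all observed points of $I_0$ and $a=1$ outside a set of arbitrarily small measure. This shows that, almost surely,

$$\sup_f(\hat L_S-L)\ge\hat L_S(f^+)-L(f^-)\longrightarrow L(f^+)-L(f^-)\ge\pi(\delta-\beta).\tag{7}$$

*The complexity.* On the support of $\mu$, each encoder equals $f^-+\delta\,b(x)(v,0)$ with $0\le b\le\mathbf 1_{I_0}$. The fixed map $f^-$ contributes at most $(N+2)M/\sqrt n$ to $R_1$. For $\eta\in\{\pm1\}^2$, let $K_\eta$ count the indices with $x_i\in I_0$ and $(\sigma_{i1},\sigma_{i2})=\eta$. Then

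$$\frac\delta{\sqrt2}\sum_{t=1}^2\Big|\sum_i\sigma_{it}b(x_i)\Big|=\frac\delta{\sqrt2}\max_\eta\sum_ib(x_i)(\eta_1\sigma_{i1}+\eta_2\sigma_{i2})\le\sqrt2\,\delta\max_\eta K_\eta.$$

Each $K_\eta/n$ tends to $\varepsilon/4$ almost surely. By bounded convergence,

$$\limsup_{n\to\infty}R_1\le\frac{\delta\varepsilon}{2\sqrt2}.\tag{8}$$

The ratio of the final bounds in (7) and (8) is at least
$$2\sqrt2(k+1)(1-\varepsilon)^k(1-k^2/N)(1-\beta/\delta).$$
This exceeds $C$ when $\varepsilon$ is small and $N,s$ are large, which proves (b).

**Part (c).** Use the same construction with the Euclidean norm, $r=2$, $0\le a\le1$ and $M=\delta=s$. Now $f^-$ and $f^+$ have $a\equiv0$ and $a\equiv1$, and $M_1=4s$. The costs $s$ and $\sqrt2s$ become $s^2$ and $2s^2$. The bound in (7) becomes $\pi(s^2-\beta)$, while (8) gives $\limsup M_1R_1\le\sqrt2s^2\varepsilon$. Their ratio approaches $(k+1)/\sqrt2$.

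For $L^Y$, make one more change: on $I_c$ with $c$ odd, set $f=(sv,se_c)$. Then $M=\sqrt2s$, and (8) gives $\limsup M_1R_1\le2s^2\varepsilon$.

Select the good blocks whose point $x_i$ lies in some $I_c$ with $c\ge2$ even. Their proportion tends to $k\pi/(2(k+1))$. The observed points are almost surely distinct. Starting from $f^-$, we may therefore set $a=1$ at the neighbor in $I_0$ of each selected block, while keeping $a=0$ at all other observed points and outside a set of arbitrarily small measure. Up to an arbitrarily small error, only the selected summands of $\hat L_S-L^Y$ change.

In a selected block, the empirical loss rises by at least $s^2-\beta$, by (6). For a fresh point $x$ with the same neighbors, no cost rises by more than $s^2$, and none rises if $x$ lies in an odd interval. The conditional expectation thus rises by at most $s^2(1+\varepsilon)/2$. Since $\hat L_S(f^-)-L^Y(f^-)\to0$ almost surely,

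$$\liminf_{n\to\infty}\ \sup_f(\hat L_S-L^Y)\ge\frac{k\pi}{2(k+1)}\Big(\frac{(1-\varepsilon)s^2}2-\beta\Big).$$

The ratio of this bound to $2s^2\varepsilon$ approaches $k/8$ as $\varepsilon\to0$ and $N,s\to\infty$. ∎
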